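# Optimal Reconstruction of Training Data from Noisy Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of a training set can be extracted from approximate answers to statistical queries by an attacker with no side information. The set consists of $n$ records of $d$ bits. The attacker asks for $k$ sums of bounded functions, and each sum is perturbed adversarially by at most $\Delta$. Let $s=\ln(k/nd)$ and $\nu=\Delta^2/(ns)$, and suppose that $1\ll s\ll n$ and $d\ge 3\log_2 n$. Up to $o(1)$, the fraction of records that can be recovered verbatim is $\max(0,1-\nu/2)$ with adaptive queries and $\max(0,1-\nu)$ with non-adaptive queries. Our attacks run in polynomial time and work on every dataset. The matching limits hold for unbounded attackers, even on uniformly random data. The same two laws govern the classical problem of Dinur and Nissim, where identifiers are public and each person holds one secret bit.

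## 1 Introduction

Many learning algorithms touch their data only through averages. Losses, clipped gradients and moments are all statistical queries (Kearns, 1998), and it is tempting to regard an inexact average as safe to share. Since Dinur and Nissim (2003), it has been known that too many overly accurate averages allow reconstruction. This paper asks for the exact exchange rate: given the number of averages and their accuracy, how many training examples can be extracted?

Consider a hospital that lets an outside modeler evaluate statistics on its patient records, and perturbs every answer. Classical reconstruction theorems assume that the modeler can already tell the patients apart and lacks one bit about each. An outsider has no such list. For them, each record is an unknown point in an exponentially large space. Can they write down whole records? If the hospital increases the perturbation by ten percent, how many records does it save?

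To our knowledge, three parts of this question were unresolved. Even with known identifiers, the tolerable error was known only up to a constant factor, as $\Theta(\sqrt{n\log(k/n)})$. The standard efficient attacks are analyzed only up to error $O(\sqrt n)$, and the standard attacks without identifiers need essentially exact counts. Finally, it was not known whether adaptive queries change the answer.

We resolve all three. With $s=\ln(k/nd)$, the answer is as follows, up to lower-order terms.

| Queries | Records missed by the best attack | A constant fraction is exposed when |
|---|---|---|
| Adaptive | $\min(n,\ \Delta^2/2s)$ | $\Delta<\sqrt{2ns}$ |
| Non-adaptive | $\min(n,\ \Delta^2/s)$ | $\Delta<\sqrt{ns}$ |

For comparison, a curator who ignores the sample and reports population values has error at most about $\sqrt{2n\ln k}$, with high probability. When $k$ is a large power of $nd$, this is nearly our adaptive threshold. A curator whose error guarantee is one percent better than that of ignoring the data must therefore give up a constant fraction of the records.

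### 1.1 Potential Applications

**Auditing Aggregated Learning.** Our attacks apply to any interface that averages user-supplied bounded functions over a fixed training set. They assume nothing about the perturbation except its size.

**Singling Out.** Cohen and Nissim (2020) say that an attacker singles out if it finds a predicate of negligible population weight that matches exactly one record. They show that exact counts allow this. Corollary 1 shows that error $0.99\sqrt{2n\ln(k/n)}$ still allows it when $k=n^{1+c}$, however long the records are.

**Attribute Inference.** Theorems 2 and 3 give the optimal constant, with an efficient attack, when identifiers are public.

### 1.2 Techniques

The attack reduces reconstruction to many small problems. Each asks us to locate a vector in $O(s)$ dimensions from noisy signed sums of its coordinates. The reduction converts squared Euclidean error into missed records at a rate of one to one. In $O(s)$ dimensions exhaustive search takes time $\mathrm{poly}(k)$, so we can afford the statistically optimal estimator.

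Non-adaptive queries bound the diameter of the set of consistent vectors. The center of its smallest enclosing ball then gives $\Delta^2/s$. The adaptive bound rests on a splitting lemma: any distribution of variance noticeably above $\Delta^2/2s$ admits a query for which *both* tails are heavy. Any answer to that query eliminates one of the tails.

The limits come from two mechanisms. The first rounds each answer to a grid centered at its posterior mean, and we bound the total entropy of the answers even under adaptivity. The second hides the data among a few decoys that nearly agree with it on all $k$ queries.

### 1.3 Related Work

Dinur and Nissim (2003) reconstruct secret bits from error $o(\sqrt n)$. Dwork, McSherry and Talwar (2007) tolerate some arbitrary answers. Dwork and Yekhanin (2008) use Hadamard queries, as we do, and Kasiviswanathan, Rudelson and Smith (2013) treat more natural statistics. The $\sqrt{n\log(k/n)}$ scale comes from discrepancy theory; see Muthukrishnan and Nikolov (2012) and the survey of Dwork et al. (2017). All of these attacks know identifiers or public attributes. Interactive fingerprinting (Steinke and Ullman, 2015) tolerates far larger error, but its attacker holds a secret list of candidate records.

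Without side information, the closest results are the attack of Cohen and Nissim (2020) and the sample extraction procedure of Abbe et al. (2021). Both need error below the contribution of one record.

Several of our ingredients are borrowed. Hashing items into cells together with an encoding of their own identity is standard in sparse recovery (Gilbert et al., 2010). Ghazi, Panigrahy and Wang (2019) use such signatures to identify dictionary columns inside a noisy sum. Combining signatures with the geometry of random polytopes (Litvak et al., 2005) is a natural route to bounds that lose a constant factor. Our concern is to lose none.

Our first mechanism is related to the median mechanism (Roth and Roughgarden, 2010) and to posterior-mean curators (Elder, 2016). Its analysis resembles correlation rounding (Raghavendra and Tan, 2012). The second uses the entropy method of Spencer (1985), and it freezes endangered constraints as Lovett and Meka (2012) do.

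### 1.4 Organization

Section 2 fixes the model. Section 3 presents the attack and its guarantees, and Section 4 develops its subroutines. Section 5 gives the matching mechanisms. All proofs appear in the appendices.

## 2 Preliminaries

### 2.1 Queries, Mechanisms and Attacks

A dataset is a set $S$ of $n$ distinct records in $\{0,1\}^d$. A query is a function $q:\{0,1\}^d\to[-1,1]$, with value $q(S)=\sum_{z\in S}q(z)$. A mechanism is *$\Delta$-accurate* if every answer is within $\Delta$ of the true value. It may be computationally unbounded and may know the attacker's algorithm.

An attack knows $n,d,k,\Delta$. It asks at most $k$ queries and outputs a set $\hat S$ of at most $n$ records. Its *score* is $\mathbb E|\hat S\cap S|/n$. A *non-adaptive* attack submits all its queries before receiving any answer. Our attacks use only $\pm1$-valued queries, so counting queries with error $E$ correspond to $\Delta=2E$.

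In the *public-identifier model*, the data is $x\in\{\pm1\}^n$ and a query has value $\sum_i q_i(x_i)$, where $|q_i|\le1$. The attack outputs $\hat x\in\{\pm1\}^n$, and its score is $\mathbb E\langle\hat x,x\rangle/n$. In this model we set $d=1$.

### 2.2 Additional Notation

| Symbol | Meaning |
|---|---|
| $s$ | $\ln(k/nd)$ |
| $\nu$ | $\Delta^2/(ns)$ |
| $\lambda$ | $\nu/2$ for adaptive attacks, $\nu$ for non-adaptive attacks |
| $\langle u,v\rangle_L$, $\lVert u\rVert_L$ | the inner product $\frac1L\sum_\ell u_\ell v_\ell$ on $\mathbb R^L$, and its norm |

Unmarked norms are Euclidean, and entropies are in nats. Implied constants may depend on fixed parameters such as $\varepsilon$. "Large $s$" means larger than such a constant. Running times count arithmetic operations.

## 3 Overview of the Attack

### 3.1 Desiderata

We want the attack to have three properties.

**No Side Information.** It should succeed on every dataset, without a prior or a candidate list.

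**Efficiency.** It should never enumerate the $2^d$ possible records.

**No Constant-Factor Loss.** It should miss at most $(\lambda+\varepsilon)n$ records. Since $\lambda$ is of constant order, losing a factor of two at any step could make the guarantee vacuous.

### 3.2 Signatures

Each record identifies itself through a nearly orthogonal codeword. We use a standard concatenated code.

**Lemma 1.** *For each $\varepsilon\in(0,1)$ there is a map $\phi:\{0,1\}^d\to\{\pm1\}^L$ with $L=O(d)$ and $|\langle\phi(z),\phi(z')\rangle_L|\le\varepsilon^3/10$ for all $z\ne z'$. In time $\mathrm{poly}(d)$ one can evaluate $\phi$ and, given $v\in[-1,1]^L$, list all $z$ with $|\langle v,\phi(z)\rangle_L|\ge\varepsilon$.*

### 3.3 The Attack

Let $m=\Theta(s)$ be the power of two supplied by Lemma 3 below. Let $B$ be the least power of two with $mB\ge n/\varepsilon$, and let $W\in\{\pm1\}^{B\times B}$ be a Hadamard matrix. Draw a $6$-wise independent hash function
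$$z\mapsto(a(z),b(z),\xi(z))\in[m]\times[B]\times\{\pm1\}.$$
We call $(a(z),b(z))$ the *cell* of $z$. Every query has the form
$$q_{j,\ell,g}(z)=g_{a(z)}\,W_{j,b(z)}\,\xi(z)\,\phi(z)_\ell,\qquad j\in[B],\ \ell\in[L],\ g\in\{\pm1\}^m.$$
Its value is $\langle g,y^{j,\ell}\rangle$, where
$$y^{j,\ell}_a=\sum_{z\in S:\,a(z)=a}W_{j,b(z)}\,\xi(z)\,\phi(z)_\ell .$$

The attack has four steps.

1. **Locate.** For each $(j,\ell)$, use Lemma 3 to choose the vectors $g$ and compute an estimate $\hat y^{j,\ell}$.
2. **Unmix.** For each cell, set $\hat H_{a,b}(\ell)=\frac1B\sum_jW_{j,b}\,\hat y^{j,\ell}_a$. Clip its entries to $[-1,1]$ to obtain $v_{a,b}\in[-1,1]^L$.
3. **Decode.** Set $w_z=\xi(z)\langle v_{a(z),b(z)},\phi(z)\rangle_L$ if this is at least $\varepsilon$, and $w_z=0$ otherwise. Lemma 1 finds all nonzero entries.
4. **Round.** Convert $w$ into a set $\hat S$ using Lemma 4.

Our main result is the following. Recall that $\lambda=\nu/2$ in the adaptive case and $\lambda=\nu$ in the non-adaptive case.

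**Theorem 1.** *For every $\varepsilon>0$ there is a $K$ with the following property. If $K\le s\le n/K$, then in both cases there is an attack that runs in time $k^K$ and scores at least $1-\lambda-\varepsilon$, on every dataset and against every $\Delta$-accurate mechanism.*

Dropping the signatures gives the classical version.

**Theorem 2.** *Theorem 1 also holds in the public-identifier model.*

To single someone out, it is enough to reconstruct a short hash of their record.

**Corollary 1.** *Suppose the records are i.i.d. strings of any length, from a distribution $\mathcal D$ with collision probability $\chi$. Choose $d$ so that $K\le s\le n/K$, and let $\chi'=\chi+2^{-d}$. With probability at least $1-\lambda-\varepsilon-n^2\chi'-\chi'^{1/3}$, an efficient attack outputs a predicate that matches exactly one record and has $\mathcal D$-measure at most $\chi'^{1/3}$.*

The claim in Section 1.1 is the adaptive case with negligible $\chi$ and $d=\lceil\log^2n\rceil$.

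## 4 The Road to the Attack

We build the subroutines in stages. The first stage determines the constants, and the later stages preserve them.

**Prototype A: A Point in a Known Finite Set.** Suppose the unknown is a vector with small coordinates, taken from an explicit list.

**Lemma 2.** *Fix $\varepsilon\in(0,0.01]$ and $K\ge1$, and let $s$ be large. Let $m\le Ks$ and $\Lambda\le\varepsilon\Delta/(200s)$, and let $V\subset[-\Lambda,\Lambda]^m$ be nonempty with $|V|\le e^{Ks}$. There are deterministic procedures that ask at most $e^{(1-2\varepsilon)s}$ queries $g\in\{\pm1\}^m$, run in time $e^{O(s)}$, and always output some $\hat y\in\mathrm{conv}(V)$. If $y^*\in V$ and every answer is within $\Delta$ of $\langle g,y^*\rangle$, then*
$$\|\hat y-y^*\|^2\le(1+15\varepsilon)\cdot\begin{cases}\Delta^2/2s&\text{(adaptive)},\\ \Delta^2/s&\text{(non-adaptive)}.\end{cases}$$

The adaptive procedure keeps a weighted list of surviving candidates. While their variance is large, it asks a query that is certain to eliminate some weight. When their variance is small, it records their mean and shifts weight toward the candidates far from that mean.

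**Prototype B: A Random Vector.** The vectors $y^{j,\ell}$ are not bounded, but the random signs $\xi$ control their moments. This is enough.

**Lemma 3.** *For every $\varepsilon\in(0,1)$ there are $c,K>0$ with the following property. Suppose $K\le s\le n/K$ and $\varepsilon\le\nu\le2$. Then there are a power of two $m=\Theta(s)$ with $m\le n$, and a procedure using $e^{(1-c)s}$ queries and time $e^{O(s)}$, such that the following holds. If $y\in\mathbb R^m$ is random with $\mathbb E y_a^6\le120(n/m)^3$ for all $a$, and every answer is within $\Delta$ of $\langle g,y\rangle$, then*
$$\mathbb E\|\hat y-y\|^2\le(\lambda+\varepsilon)n .$$

**Last Steps: From Squared Error to Records.** Unmixing preserves squared error, and decoding nearly does. We are left with a vector $w$ close to the indicator $1_S$. Taking its $n$ largest entries can miss $2\|w-1_S\|^2$ records. Randomized rounding removes the factor of two.

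**Lemma 4.** *Given $n$ and the nonzero entries of $w$, one can sample in polynomial time a set $\hat S$ with $|\hat S|\le n$ such that $\mathbb E|S\setminus\hat S|\le\|w-1_S\|^2$ for every set $S$ of size $n$.*

## 5 Limiting Reconstruction via Entropy

We now show that the constants above cannot be improved.

**Theorem 3.** *For every $\varepsilon>0$ there is a $K$ with the following property. Suppose $K\le s\le n/K$ and $d\ge3\log_2n$, and let $S$ be uniformly random. In both the adaptive and non-adaptive cases, there is a $\Delta$-accurate mechanism against which every attack scores at most $\max(0,1-\lambda)+\varepsilon$. The same holds for uniform $x$ in the public-identifier model, where $d=1$.*

Both mechanisms report the contribution of $n-N$ records exactly and spend all their error on the other $N$. In this section, those records form a uniform tuple $X\in\Omega^N$ over a finite set $\Omega$. A query is a sum $q(X)=\sum_iq_i(X_i)$ with $|q_i|\le1$.

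### 5.1 Rounding Around the Posterior Mean

Given a query $q$, let $\bar q$ be the mean of $q(X)$ over all tuples that would have produced the answers so far. The mechanism answers $\bar q+2\Delta A$, where $A$ is the integer nearest to $(q(X)-\bar q)/2\Delta$. This is always $\Delta$-accurate.

**Lemma 5.** *Let $t=\Delta^2/2N$ and $\varepsilon\in(0,1)$, with $(1-\varepsilon)t\ge2$. Against any deterministic adaptive strategy asking $k$ queries, the sequence of answers has entropy at most $(3k/\varepsilon)\,e^{-(1-\varepsilon)t}$.*

The posterior need not stay close to a product measure, so a later query may have large posterior variance. The proof therefore charges the entropy of each answer to the information it gives about individual records.

### 5.2 Hiding Among Decoys

A mechanism that sees all queries in advance can protect twice as many records. It finds decoy tuples and answers each query with the midpoint of the largest and smallest values among $X$ and the decoys. Independent decoys would need a union bound over all queries, which gives $\ln k$ in place of $s$. We correlate them slightly instead.

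**Lemma 6.** *Fix $\varepsilon\in(0,0.1)$ and $M\ge2$, and let $s$ be large. Let $T=\lceil8s/\varepsilon\rceil$, and let $N\le(1-4\varepsilon)\Delta^2/s$ be a positive multiple of $T$. For any $k$ queries there are exchangeable random tuples $X^1,\dots,X^M$, each uniform on $\Omega^N$, with the following properties.*

*(i) For every query $q$ and all $a,b$, we always have $|q(X^a)-q(X^b)|\le2\Delta$.*

*(ii) Cut each tuple into $T$ equal blocks $X^a_1,\dots,X^a_T$. Let $F^a_t$ consist of all blocks of index less than $t$, together with the blocks $X^b_t$ for $b\neq a$. Then*
$$\sum_tI(X^a_t;F^a_t)=O\big(sk\,e^{-(1+\varepsilon)s}\big).$$

## 6 Conclusion

We found the optimal fraction of a dataset that noisy statistical queries expose, and showed that adaptivity halves the number of records a curator can hide. Three limitations remain. The exponent in our running time depends on $\varepsilon$. Our mechanisms serve only to prove optimality, and we claim neither efficiency nor privacy for them. Finally, we do not determine the curve when $k=O(nd)$ or when $s=\Omega(n)$.

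## A Technical Machinery

### A.1 Tilted Signs

Let $P_\alpha$ be the product distribution on $\{\pm1\}^m$ with mean $\alpha$.

**Lemma 7.** *Let $\|\alpha\|_\infty,\|\beta\|_\infty\le\kappa\le1/2$, let $\sigma=\|\alpha-\beta\|$, and let $u\in\mathbb R^m$. With probability at least $0.92$ over $g\sim P_\alpha$,*
$$\langle g,u\rangle\ge\langle\alpha,u\rangle-5\|u\|\qquad\text{and}\qquad\ln\frac{P_\alpha(g)}{P_\beta(g)}\le\frac{\sigma^2}{2(1-\kappa^2)}+10\sigma .$$

*Proof.* The variance of $\langle g,u\rangle$ is at most $\|u\|^2$.

The log-ratio is a sum of independent terms. The $a$-th term has absolute value at most $2|\alpha_a-\beta_a|$, so the total variance is at most $4\sigma^2$. The mean of that term is a binary relative entropy. As a function of $\alpha_a$, it vanishes together with its derivative at $\beta_a$, and its second derivative is $1/(1-\alpha_a^2)$. It is therefore at most $(\alpha_a-\beta_a)^2/(2(1-\kappa^2))$.

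Apply Chebyshev's inequality to both sums at five standard deviations. ∎

### A.2 Codes and Rounding

Suppose the unit vectors $(\psi_z)_{z\in J}$ have pairwise inner products at most $\delta$ in absolute value. Their Gram matrix has norm at most $1+\delta|J|$, so for every $v$,
$$\sum_{z\in J}\langle v,\psi_z\rangle^2\le(1+\delta|J|)\|v\|^2.\tag{1}$$
In particular, if $\|v\|\le1$ and $\delta\le\gamma^2/2$, then at most $2/\gamma^2$ of them have inner product at least $\gamma$ with $v$.

*Proof of Lemma 1.* Let $\eta=\varepsilon^4/100$. Take the least power of two $Q\ge4/\eta$ with $\lfloor\eta Q\rfloor\log_2Q\ge d$. Then $Q\log Q=O(d)$. View $z$ as a polynomial of degree less than $\lfloor\eta Q\rfloor$ over $\mathbb F_Q$, and evaluate it at all $Q$ points.

Encode each value with an inner code of $Q$ sign vectors of length $O(\eta^{-2}\log Q)$, whose normalized inner products are at most $\eta$ in absolute value. By Hoeffding's inequality, greedy search finds such a code in time $Q^{O(1)}$. Distinct polynomials agree at fewer than $\eta Q$ points. Hence distinct codewords have normalized inner product at most $2\eta\le\varepsilon^3/10$ in absolute value.

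If $\langle v,\phi(z)\rangle_L\ge\varepsilon$, then at least $\varepsilon Q/2$ inner blocks have correlation at least $\varepsilon/2$. By (1), at most $8Q/\varepsilon^2$ pairs (point, value) have such a correlation. Given $r$ distinct pairs, the algorithm of Guruswami and Sudan (1999) lists in polynomial time all polynomials of degree at most $D$ that pass through more than $\sqrt{Dr}$ of them. Here $\sqrt{\eta Q\cdot8Q/\varepsilon^2}<\varepsilon Q/2$, so it finds $z$. Run it on $v$ and on $-v$, and check each candidate. ∎

*Proof of Lemma 4.* Let $J$ be the support of $w$, and let $\mathcal P=\{p\in[0,1]^J:\sum_zp_z\le n\}$. By the minimax theorem,
$$\min_{p\in\mathcal P}\max_{u\in\mathcal P}\langle2w-p,u\rangle=\max_{u\in\mathcal P}\min_{p\in\mathcal P}\langle2w-p,u\rangle\le\max_u\langle2w-u,u\rangle\le\|w\|^2.$$
Find a minimizing $p$ by linear programming. Taking $u=1_{S\cap J}$ gives
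$$n-\langle p,1_S\rangle\le n-2\langle w,1_S\rangle+\|w\|^2=\|w-1_S\|^2.$$
Lay half-open intervals of lengths $p_z$ end to end inside $[0,n)$. Output those $z$ whose interval meets $t+\mathbb Z$, where $t$ is uniform in $[0,1)$. This selects at most $n$ records, and it selects $z$ with probability $p_z$. ∎

### A.3 Entropy

For an integer-valued $A$ and $x\ge2$, Gibbs' inequality gives
$$H(A)\le x\,\mathbb EA^2+\ln\sum_{a\in\mathbb Z}e^{-xa^2}\le x\,\mathbb EA^2+3e^{-x}.\tag{2}$$
If $X$ has independent coordinates, then for every $Y$,
$$\sum_iI(X_i;Y)\le I(X;Y).\tag{3}$$

**Lemma 8.** *Let $X$ be uniform on $\Omega^N$, and let $I=I(X;Y)$.*

*(i) If $Y$ determines a subset of $\Omega$ of size at most $r<|\Omega|$, then the expected number of $X_i$ in that subset is at most $(I+N\ln2)/\ln(|\Omega|/r)$.*

*(ii) If $\Omega=\{\pm1\}$ and $Y$ determines $\hat x\in\{\pm1\}^N$, then $\mathbb E\langle\hat x,X\rangle\le\sqrt{2NI}$.*

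*Proof.* For (i), let $p_i$ be the probability that $X_i$ lies in the subset. If $X_i$ and $Y$ were independent, this probability would be at most $r/|\Omega|$. Data processing therefore gives $I(X_i;Y)\ge p_i\ln(|\Omega|/r)-\ln2$. Now sum over $i$ and use (3).

For (ii), Pinsker's inequality gives $\mathbb E\,\hat x_iX_i\le\sqrt{2I(X_i;Y)}$. Use Cauchy–Schwarz and (3). ∎

## B Proofs for the Attack

### B.1 Proof of Lemma 2

Set
$$\sigma=\sqrt{2(1-5\varepsilon)s},\qquad\rho=\frac{(1+2\varepsilon)\Delta}{\sigma},\qquad\theta=\frac\sigma\rho,\qquad\tau=e^{-(1-3\varepsilon)s}.$$
The hypotheses give
$$\frac{\Delta^2}{2s}\le\rho^2\le(1+10\varepsilon)\frac{\Delta^2}{2s},\qquad\theta\Lambda\le\frac{\varepsilon}{100},\qquad4m\Lambda^2\le K\rho^2,\qquad2m\Lambda\le K\Delta.$$

Suppose that $\|u\|=\rho$ and $\|u\|_\infty,\|u'\|_\infty\le2\Lambda$. Apply Lemma 7 with $\alpha=\theta(u-u')$, $\beta=-\theta u'$ and $\kappa=\varepsilon$. Note that $\theta\rho^2=(1+2\varepsilon)\Delta$, and that $5\rho<\varepsilon\Delta$ for large $s$. So with probability at least $0.92$ over $g\sim P_\alpha$,
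$$\langle g,u\rangle>(1+\varepsilon)\Delta-\theta\langle u,u'\rangle\qquad\text{and}\qquad P_\alpha(g)\le e^{(1-4\varepsilon)s}P_\beta(g).\tag{4}$$

**The Non-Adaptive Procedure.** Let $y,y'\in V$ satisfy $\|y-y'\|\ge2\rho$. Apply (4) with $u=\rho(y-y')/\|y-y'\|$ and $u'=0$. It shows that a uniform $g$ has $\langle g,u\rangle>\Delta$ with probability at least $0.92e^{-(1-4\varepsilon)s}\ge\tau$. For such $g$ we have $\langle g,y-y'\rangle>2\Delta$, so no answer is consistent with both points.

There are at most $e^{2Ks}$ such pairs. Greedy selection therefore finds at most $1+2Ks/\tau\le e^{(1-2\varepsilon)s}$ queries that separate all of them. After these are asked, the consistent points of $V$ have diameter at most $2\rho$.

By Jung's theorem, the smallest ball enclosing a finite Euclidean set of diameter $D$ has radius at most $D/\sqrt2$, and its center lies in the convex hull of the set. We find this center by convex quadratic programming and output it. Its squared error is at most $2\rho^2$. If no point is consistent, we output any point of $V$.

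**The Splitting Step.** Say that $g$ *splits* a distribution $\mu$ on $V$ if, for every closed interval of length $2\Delta$, the value $\langle g,y\rangle$ falls outside that interval with $\mu$-probability at least $\tau$.

**Claim 1.** *If $\mu$ has mean $c$ and $\mathbb E_\mu\|y-c\|^2>(1+\varepsilon)\rho^2$, then some $g\in\{\pm1\}^m$ splits $\mu$.*

*Proof.* Suppose that no $g$ splits $\mu$. Let $F=\{y\in V:\|y-c\|\ge\rho\}$. Since $\|y-c\|^2\le K\rho^2$ on $V$, we have $\mu(F)\ge\varepsilon/K$. Let $\mu_F$ be $\mu$ conditioned on $F$.

We first show that independent draws from $\mu_F$, centered at $c$, are nearly orthogonal. Fix $g$. All but a $\tau$ fraction of the values $\langle g,y\rangle$ lie in one interval of length $2\Delta$, and their full range has length at most $K\Delta$. So $\langle g,c\rangle$ is within $\tau K\Delta$ of that interval. For large $s$ this gives
$$\mathbb E_{\mu_F}|\langle g,y-c\rangle|\le2\Delta+\tau K\Delta+(\tau K/\varepsilon)K\Delta\le3\Delta .$$
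By convexity, the same bound holds for all $g\in[-1,1]^m$.

Let $u=\rho(y-c)/\|y-c\|$ for $y\sim\mu_F$, and let $u'$ be an independent copy. Each is obtained by shrinking a vector $y-c$, so $\|u\|_\infty,\|u'\|_\infty\le2\Lambda$. Taking $g=u'/2\Lambda$ above gives
$$\theta\,\mathbb E|\langle u,u'\rangle|\le6\theta\Lambda\Delta\le0.06\,\varepsilon\Delta.$$

Now draw $g\sim P_{\theta(u-u')}$. By Markov's inequality and (4), with probability at least $0.86$ we have both $\langle g,u\rangle>\Delta$ and the likelihood bound in (4). Define
$$T_+(g)=\Pr_u[\langle g,u\rangle>\Delta],\qquad T_-(g)=\Pr_u[\langle g,u\rangle<-\Delta],\qquad\tau'=0.1e^{-(1-4\varepsilon)s},$$
where the probabilities are over a fresh copy of $u$.

Compare with the experiment in which $g\sim P_{-\theta u'}$ instead. There $u$ is independent of $g$, so the event $\{\langle g,u\rangle>\Delta,\ T_+(g)<\tau'\}$ has probability at most $\tau'$. Changing measure back to the original experiment gives
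$$\Pr[T_+(g)<\tau']\le0.14+e^{(1-4\varepsilon)s}\tau'=0.24.$$

The original experiment is invariant under $(u,u',g)\mapsto(u',u,-g)$, so the same bound holds for $T_-$. Hence some $g$ has both $T_+(g)\ge\tau'$ and $T_-(g)\ge\tau'$. For this $g$, the events $\langle g,y-c\rangle>\Delta$ and $\langle g,y-c\rangle<-\Delta$ each have $\mu$-probability at least $\varepsilon\tau'/K\ge\tau$. No interval of length $2\Delta$ meets both tails. So $g$ splits $\mu$, a contradiction. ∎

**The Adaptive Procedure.** We use multiplicative weights (see Arora, Hazan and Kale, 2012). Give each point of $V$ weight $1$, and let $\mu$ denote the normalized weights. Repeat the following until $T=\lceil K^2s/\varepsilon^2\rceil$ centers have been recorded.

- If some $g$ splits $\mu$, ask it. Delete every point whose value differs from the answer by more than $\Delta$.
- Otherwise, record the mean $c_t$ of $\mu$. Multiply the weight of each $y$ by $1+\varepsilon x_t(y)$, where $x_t(y)=\|y-c_t\|^2/(K\rho^2)\in[0,1]$.

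Output the average of the recorded centers. If every point is deleted, stop and output any point of $V$.

A query multiplies the total weight by at most $1-\tau$. By Claim 1, recording a center multiplies it by at most $\exp(\varepsilon(1+\varepsilon)/K)$. The total weight is at least $1$ while any point survives. So the number of queries is $O(s/\tau)\le e^{(1-2\varepsilon)s}$, whatever the answers are. Each iteration takes time $e^{O(s)}$ by enumerating $g$ and $V$.

If all answers are accurate for $y^*$, then $y^*$ is never deleted. Comparing its weight with the total gives
$$\varepsilon(1-\varepsilon)\sum_tx_t(y^*)\le Ks+T\varepsilon(1+\varepsilon)/K.$$
By convexity and the choice of $T$,
$$\|\hat y-y^*\|^2\le\frac{K\rho^2}{T}\sum_tx_t(y^*)\le\frac{1+2\varepsilon}{1-\varepsilon}\,\rho^2\le(1+15\varepsilon)\frac{\Delta^2}{2s}.\qquad∎$$

### B.2 Proof of Lemma 3

Let $\varepsilon_1=\varepsilon/100$, and let $C$ be a large constant depending on $\varepsilon$. Take a power of two $m\in[Cs,2Cs)$. It is at most $n$ when $K\ge2C$. Set
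$$\Lambda=C^{1/4}\sqrt{n/m},\qquad h=\varepsilon_1\Delta/m,\qquad V=h\mathbb Z^m\cap[-\Lambda,\Lambda]^m.$$
Since $\Delta^2\ge\varepsilon ns$, the ratio $\Lambda/h$ is bounded, so $|V|=e^{O(s)}$. Also $\Lambda\le C^{-1/4}\sqrt{n/s}\le\varepsilon_1\Delta/(200s)$ for large $C$. Run Lemma 2 on $V$ with accuracy parameter $\varepsilon_1$ and error $(1+2\varepsilon_1)\Delta$.

Let $\bar y$ be $y$ clipped to the box, and let $y^*\in V$ be $\bar y$ rounded toward zero. Then
$$\|\bar y-y^*\|_1\le\varepsilon_1\Delta,\qquad\|\bar y-y^*\|^2\le2n/C.$$
The moment assumption gives
$$\mathbb E\|y-\bar y\|_1\le\frac{120m(n/m)^3}{\Lambda^5}\le170\,C^{-3/4}\sqrt{ns},\qquad\mathbb E\|y-\bar y\|^2\le\frac{120m(n/m)^3}{\Lambda^4}=\frac{120n}{C}.$$

In the rest of this proof, implied constants do not depend on $C$. Except with probability $O(C^{-3/4})$, we have $\|y-\bar y\|_1\le\varepsilon_1\Delta$. In that event every answer is within $(1+2\varepsilon_1)\Delta$ of $\langle g,y^*\rangle$, so Lemma 2 applies. Otherwise we still have $\|\hat y-y^*\|^2\le4m\Lambda^2=4C^{1/2}n$. Therefore
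$$\mathbb E\|\hat y-y^*\|^2\le(1+20\varepsilon_1)\lambda n+O(C^{-1/4})\,n .$$
We have $\lambda\le2$ and $\mathbb E\|y-y^*\|^2=O(n/C)$. For large $C$, Minkowski's inequality completes the proof. ∎

### B.3 Proof of Theorem 1

We prove a score of $1-\lambda-O(\varepsilon)$, with an absolute implied constant, and then rescale $\varepsilon$. If $\nu>2$, there is nothing to prove. If $\nu<\varepsilon$, we increase $\Delta$ until $\nu=\varepsilon$.

The attack asks at most $BLe^{(1-c)s}=O(nd)\,e^{(1-c)s}$ queries, which is at most $k$ for large $s$. Its running time is $\mathrm{poly}(n,d,e^s)=\mathrm{poly}(k)$.

**Locating and Unmixing.** Each $y_a^{j,\ell}$ is a sum of $n$ symmetric, $6$-wise independent variables in $\{0,\pm1\}$. Each of them is nonzero with probability $1/m$. With $r=n/m\ge1$, the sixth moment of the sum is at most $r+15r^2+15r^3\le31r^3$. So Lemma 3 applies.

Write $\psi(z)=\xi(z)\phi(z)$. Let $H_{a,b}$ be the sum of $\psi(z)$ over the records of $S$ in cell $(a,b)$, and let $e_{a,b}=\|\hat H_{a,b}-H_{a,b}\|_L^2$. We have $y^{j,\ell}_a=\sum_bW_{j,b}H_{a,b}(\ell)$ and $W^{\mathsf T}W=BI$. Hence
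$$\mathbb E\sum_{a,b}e_{a,b}=\frac1{BL}\sum_{j,\ell}\mathbb E\|\hat y^{j,\ell}-y^{j,\ell}\|^2\le(\lambda+\varepsilon)n.$$

**Decoding.** Fix a cell and drop its subscripts. Let $J$ be the set of strings in this cell with $w_z\ne0$, and let $\delta=\varepsilon^3/10$. By (1), $|J|\le2/\varepsilon^2$. If the cell holds at most one record, clipping cannot increase the error, so $\|v-H\|_L^2\le e$. We bound the cell's contribution to $\|w-1_S\|^2$ in three cases.

*No record.* By (1), the contribution is at most $(1+\varepsilon)e$.

*One record $z^*$.* For $z\in J\cup\{z^*\}$, the quantity $\langle v,\psi(z)\rangle_L-1[z=z^*]$ is within $\delta$ of $\langle v-\psi(z^*),\psi(z)\rangle_L$, and the two are equal when $z=z^*$. The second quantity has absolute value at most $2$. By (1),
$$\sum_{z\in J\cup\{z^*\}}\big(\langle v,\psi(z)\rangle_L-1[z=z^*]\big)^2\le(1+\varepsilon)e+5\delta|J|\le(1+\varepsilon)e+\varepsilon.$$
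If $z^*\notin J$, its term in this sum is at least $(1-\varepsilon)^2$, while its true contribution is $1$. So the cell contributes at most $(1+\varepsilon)e+3\varepsilon$.

*$t\ge2$ records.* Since $w\ge0$, the contribution is at most $t+\sum_{z\in J}w_z^2\le t+2\le2t$.

The expected number of records that share a cell with another record is at most $n^2/(mB)\le\varepsilon n$. Summing over cells,
$$\mathbb E\|w-1_S\|^2\le(1+\varepsilon)(\lambda+\varepsilon)n+5\varepsilon n\le(\lambda+9\varepsilon)n .$$
Lemma 4 finishes the proof. ∎

### B.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* As before, assume $\varepsilon\le\nu\le2$. Let $B$ be the least power of two with $B\ge n/m$. Place the identifiers in distinct cells of $[m]\times[B]$, with at most $\lceil n/m\rceil$ for each value of $a$. Draw independent signs $\xi(i)$, and use the queries $\sum_ig_{a(i)}W_{j,b(i)}\xi(i)x_i$.

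The relevant sixth moments are at most $15\lceil n/m\rceil^3\le120(n/m)^3$, so Lemma 3 applies. We ask at most $Be^{(1-c)s}\le k$ queries. Unmixing, removing the signs and clipping gives $w\in[-1,1]^n$ with $\mathbb E\|w-x\|^2\le(\lambda+\varepsilon)n$.

Output signs $\hat x_i$ with means $p_i=2w_i-w_i|w_i|\in[-1,1]$. Since $|2w_i-p_i|=w_i^2$, we have $1-p_ix_i\le(w_i-x_i)^2$. Summing over $i$ proves the theorem. ∎

*Proof of Corollary 1.* Hash the records to $d$ bits with a pairwise independent function. The hashed distribution has expected collision probability at most $\chi'$. So the hashed records are distinct except with probability $n^2\chi'$.

Except with probability $\chi'^{1/3}$, that collision probability is at most $\chi'^{2/3}$. In that case every hash value has measure at most $\chi'^{1/3}$. Apply Theorem 1 to the hashed records, pad its output to $n$ values, and choose one value $\hat z$ uniformly. Return the predicate "the record hashes to $\hat z$". ∎

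## C Proofs for the Mechanisms

### C.1 Proof of Lemma 5

Condition on the previous answers, and consider the next query $q$ and its integer $A$. Pinsker's inequality gives
$$I(X_i;A)\ge\tfrac12\,\mathbb E\big(\mathbb E[q_i(X_i)\mid A]-\mathbb Eq_i(X_i)\big)^2.$$
When $A\neq0$, the difference $q(X)-\bar q$ has the sign of $A$ and magnitude at least $(2|A|-1)\Delta\ge|A|\Delta$. Summing over $i$ and using Cauchy–Schwarz,
$$\sum_iI(X_i;A)\ge\frac{\mathbb E\big(\mathbb E[q(X)\mid A]-\bar q\big)^2}{2N}\ge t\,\mathbb EA^2.$$
This step does not need the records to be conditionally independent. Now (2), with $x=(1-\varepsilon)t$, gives
$$H(A)\le(1-\varepsilon)\sum_iI(X_i;A)+3e^{-(1-\varepsilon)t}.$$

Average over the previous answers and sum over the $k$ rounds. Let $Y$ be the sequence of all answers. The chain rule gives
$$H(Y)\le(1-\varepsilon)\sum_iI(X_i;Y)+3ke^{-(1-\varepsilon)t}.$$
The records are independent under the prior, so (3) gives $\sum_iI(X_i;Y)\le H(Y)$. Rearranging proves the lemma. ∎

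### C.2 Proof of Lemma 6

Let $r=N/T$, so that $r\le\Delta^2/(sT)$. We generate the tuples one block at a time. For a query $q$, let $D^{ab}_q$ be the running difference between its values on tuples $a$ and $b$. The query becomes permanently *frozen* once some $D_q^{ab}$ exceeds $(2-2\varepsilon)\Delta$.

**The Construction.** At step $t$, give each unfrozen query the width $h_q=\varepsilon\Delta$, and each frozen query the width $h_q=\varepsilon\Delta/T$. For a block $x\in\Omega^r$, let $Y_q(x)$ be its contribution to $q$ minus the mean contribution of a uniform block. Let $A_q(x)$ be the integer nearest to $Y_q(x)/h_q$. The *label* of $x$ is the vector $(A_q(x))_q$.

Draw the label of a uniform block. Then draw $X^1_t,\dots,X^M_t$ independently and uniformly among the blocks with that label. The construction is symmetric in the $M$ tuples. Each $X^a_t$ is uniform given the past, so each $X^a$ is uniform.

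**Accuracy.** Blocks with the same label differ by at most $h_q$ on $q$. So when a query freezes, all its differences are at most $(2-\varepsilon)\Delta$. The later steps add at most $\varepsilon\Delta$ in total. This proves (i).

**Few Queries Freeze.** Fix $q$ and $a\ne b$, and condition on the past. The next increment $Z=Y_q(X^a_t)-Y_q(X^b_t)$ is symmetric. Conditional independence given the label implies
$$\mathbb EZ^2=2\,\mathbb E\,\mathrm{Var}(Y_q\mid\text{label})\le2r.$$
Each block is marginally uniform, so Cauchy–Schwarz and Hoeffding's lemma give $\mathbb E\cosh(Z/\sqrt r)\le e^2$.

Let $\theta=s/\Delta$ and $x=\theta^2r$. Then $x\le s/T\le\varepsilon/8$. Expanding the hyperbolic cosine,
$$\mathbb Ee^{\theta Z}=\mathbb E\cosh(\theta Z)\le1+x+x^2\,\mathbb E\cosh(Z/\sqrt r)\le e^{(1+\varepsilon)x}.$$
We have $\theta^2N\le(1-4\varepsilon)s$. The maximal inequality for nonnegative supermartingales now gives
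$$\Pr\big[D^{ab}_q\text{ ever exceeds }(2-2\varepsilon)\Delta\big]\le e^{-(2-2\varepsilon)s+(1+\varepsilon)(1-4\varepsilon)s}\le e^{-(1+\varepsilon)s}.$$
So the expected number of frozen queries is at most $M^2ke^{-(1+\varepsilon)s}$.

**Labels Have Little Entropy.** Condition on the past again. We always have $|A_q|\le2|Y_q|/h_q$.

For a frozen query, $\mathbb EA_q^2\le4r/h_q^2\le4T/(\varepsilon^2s)=O(1)$. By (2), $H(A_q)=O(1)$.

For an unfrozen query, $h_q^2/8r\ge\varepsilon s^2$. Hoeffding's inequality gives $\Pr[|A_q|\ge j]\le2e^{-j^2\varepsilon s^2}$ for $j\ge1$. By (2) with $x=2s$, we get $H(A_q)\le4e^{-2s}$ for large $s$.

Summing over queries and averaging over the past,
$$H(\text{label at step }t\mid\text{past})=O\big(ke^{-(1+\varepsilon)s}\big).$$
The block $X^a_t$ is independent of the past. Given the past and the label, it is also independent of the other current blocks. So $I(X^a_t;F^a_t)$ is at most this conditional entropy. Summing over the $T=O(s)$ steps proves (ii). ∎

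### C.3 Proof of Theorem 3

We again prove the bound with $O(\varepsilon)$ in place of $\varepsilon$, with an absolute implied constant. The mechanism puts the records of $S$ in random order. Since $d\ge3\log_2n$, the result is within total variation distance $1/n$ of an i.i.d. uniform tuple, so we analyze the latter. In the public-identifier model no reordering is needed.

Let $X$ consist of the first $N$ records. We fix the other records and the attacker's coins, and we concede all $n-N$ other records. For the choices of $N$ below,
$$n-N\le\big(\max(0,1-\lambda)+O(\varepsilon)\big)n .$$
It therefore suffices to show that $X$ contributes $O(\varepsilon)$ to the score. This is trivial if $N=0$. Note that $n\ge K^2$ is large.

**Adaptive Attacks.** Take $N=\min(n,\lfloor(1-2\varepsilon)\Delta^2/2s\rfloor)$ and use the mechanism of Section 5.1. Then $(1-\varepsilon)t\ge(1+\varepsilon)s$. By Lemma 5, the answers carry information
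$$I\le(3/\varepsilon)\,nd\,e^{-\varepsilon s}$$
about $X$. By Lemma 8(i), the expected number of records of $X$ in $\hat S$ is $O((I+n)/d)$, which is at most $\varepsilon n$ for large $K$. With public identifiers, Lemma 8(ii) bounds the expected correlation by $\sqrt{2nI}\le\varepsilon n$.

**Non-Adaptive Attacks.** Let $M=\lceil\varepsilon^{-2}\rceil$ and $T=\lceil8s/\varepsilon\rceil$. For large $K$ we have $T\le\varepsilon n$. Let $N$ be the largest multiple of $T$ that is at most $\min(n,(1-4\varepsilon)\Delta^2/s)$.

The mechanism sets $X^1=X$ and samples the other tuples of Lemma 6 from their conditional distribution. It replaces $q(X)$ by the midpoint of $\min_aq(X^a)$ and $\max_aq(X^a)$. By Lemma 6(i), this is $\Delta$-accurate. The answers are symmetric in the tuples, so the attack does equally well on each of them in expectation. Let $I=O(snd\,e^{-\varepsilon s})$ be the bound in Lemma 6(ii).

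Call an entry of $X^a_t$ a *repeat* if its value also occurs in another tuple, in a block of index at most $t$. Those values form a list of size at most $Mn$ that is determined by $F^a_t$. Since $\ln(2^d/Mn)=\Omega(d)$, Lemma 8(i) shows that each tuple has $O((I+n)/d)\le\varepsilon n$ repeats in expectation. A value that occurs in $j$ tuples creates at least $j-1$ repeats. Therefore
$$\mathbb E|\hat S\cap X^1|=\frac1M\,\mathbb E\sum_a|\hat S\cap X^a|\le\frac nM+\varepsilon n\le2\varepsilon n.$$

With public identifiers, Lemma 8(ii) applied block by block, followed by Cauchy–Schwarz, gives $\mathbb E\langle X^a,X^b\rangle\le\sqrt{2NI}$ for $a\ne b$. Let $\bar X$ be the average of the tuples, and restrict $\hat x$ to the first $N$ coordinates. For large $s$,
$$\mathbb E\langle\hat x,X^1\rangle=\mathbb E\langle\hat x,\bar X\rangle\le\sqrt{N\,\mathbb E\|\bar X\|^2}\le\sqrt{N\big(N/M+\sqrt{2NI}\big)}\le2\varepsilon n.\qquad∎$$
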